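# Sharp limits to weight-based pruning in two-parameter Poisson–Dirichlet hidden Markov models with large, closely spaced samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The exact filter for a two-parameter Poisson–Dirichlet diffusion observed through unlabelled partitions is a finite mixture, which in practice is pruned to its heaviest components. We determine how far this can be taken when the weights are computed exactly and the data, drawn from the model, are samples of size $n\to\infty$ at spacing $\tau/n$. Our targets are the log-ratio of the two largest frequencies, for every discount $\alpha\in[0,1)$, and heterozygosity, for $\alpha<\sqrt2-1$. For $\alpha>0$, the one-step prediction pruned to $K$ components has two explicit thresholds on the scale $\log K\asymp n^{\alpha/(1+\alpha)}$. Below the first it accounts for exactly half of the variance generated by the diffusion. Its credible intervals are calibrated only from the second onwards, and we find their limiting coverage in between. For $\alpha=0$ there is a single threshold, at $\log K\sim(\theta/4)\log^2n$. With any polynomial budget and any fixed number of observations, the pruned filter for these targets converges to a Kalman filter with half the correct process noise.

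## 1 Introduction

We study the number of components that a duality-based filter must retain in order to quantify uncertainty correctly. The signal is a two-parameter Poisson–Dirichlet diffusion (Petrov, 2009), and each observation records only the group sizes in a sample.

Dalla Pria, Ruggiero and Spanò (2025), henceforth DRS, showed that the posterior laws in this model are finite mixtures indexed by integer partitions. These mixtures are large. Following Kon Kam King et al. (2021), DRS keep either a fixed number of the heaviest components or enough of them to reach a fixed mass. In their experiments, ten components perform about as well as the full mixture.

For a fixed gap between observations, only a bounded number of sampled units survive the prediction step, so pruning that step is harmless. The informative regime is that of samples of size $n$ at spacing $\tau/n$, where sampling noise and signal motion are comparable and past data matter to first order. The main synthetic experiment of DRS has $\tau=1.25$.

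In this regime we prove a sharp lower bound on the budget, for the two targets specified in Section 2.2. When $\alpha>0$, a calibrated prediction needs an explicit positive power of the total number of components, and the exponent tends to one as $\alpha\downarrow0$. When $\alpha=0$ it needs $n^{(\theta/4+o(1))\log n}$ components. The reason is that half of the motion of the signal is expressed by the width of each component and half by the scatter between components. Selection by weight removes the scatter.

Earlier support for pruning in these models is, to our knowledge, numerical (Kon Kam King et al., 2021; DRS, Section 4.2). The closest asymptotic work is by Malgieri et al. (2026), who obtain truncation bounds and Gaussian limits for exact Wright–Fisher posteriors with finitely many types and fixed gaps. Hao and Orlitsky (2020) determine the entropy of a sampled partition up to logarithmic factors, which indicates the scale of our thresholds but gives neither their values nor the effect on inference.

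The principle that the likeliest outcomes of a product measure resemble a sample from a tilted measure is known (Csiszár, 1984; Beirami et al., 2019), and we borrow it. Here the weights are permanents rather than products, and the target is a single Gaussian coordinate that cannot be seen at the large-deviation scale. We identify the tilt from ties among parts of size about $n^{\alpha/(1+\alpha)}$, and transfer it to the largest parts by moving boxes of the Young diagram.

**Paper outline.** Section 2 recalls the model and defines the thresholds. Section 3 states the main results, and Section 4 draws consequences for implementation. All proofs are in the Supplement.

**Summary of notation.**

- **Partitions:** $\lambda$ has size $|\lambda|$ and $\ell(\lambda)$ parts. Of these, $a_j(\lambda)$ equal $j$ and $S_\lambda(j)$ are at least $j$. The set of partitions whose diagrams fit inside $\lambda$ is $\mathcal L(\lambda)$.
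- **Parameters:** $0\le\alpha<1$, $\theta>-\alpha$ and $\tau>0$ are fixed. We put $\gamma=\alpha/(1+\alpha)$ and $p=(1+\tau/2)^{-1}$.
- **Distributions:** $\mathrm{Poi}(\cdot;\rho)$ and $\mathrm{Bin}(\cdot;k,r)$ are mass functions, and $\Phi$ is the standard normal distribution function.

## 2 Partition mixtures and pruning

### 2.1 Prediction and update

Let $X$ be the stationary $\mathrm{PD}_{\alpha,\theta}$ diffusion and write $x=X(0)$. At times $t_k=k\tau/n$, $k=0,\dots,N$, with $N$ fixed, we observe the partition $\pi^k\sim\mathrm{Part}(n,X(t_k))$ formed by $n$ independent draws from $X(t_k)$. We use four facts from Griffiths et al. (2025) and DRS (Sections 3.1, 3.2 and B).

1. **Components.** The posterior $\mathrm{PD}^\lambda$ given a partition with $\ell$ parts is the law of the ranked vector $(D_1,\dots,D_\ell,D_0V)$. Here $(D_0,\dots,D_\ell)$ is Dirichlet$(\theta+\ell\alpha,\lambda_1-\alpha,\dots,\lambda_\ell-\alpha)$, independent of $V\sim\mathrm{PD}_{\alpha,\theta+\ell\alpha}$.

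2. **Transitions.** Given $X(0)$, one obtains $X(t)$ by drawing an independent integer $m_t$, then $\lambda\sim\mathrm{Part}(m_t,X(0))$, then $X(t)\sim\mathrm{PD}^\lambda$. As $t\to0$, $tm_t\to2$ in probability (Griffiths, 1984).

3. **Prediction.** The mixture $\sum_\lambda v(\lambda)\mathrm{PD}^\lambda$ propagates to $\sum_\omega w(\omega)\mathrm{PD}^\omega$, where $w$ is the law at time $\tau/n$ of the dual process started from $v$. At size $m\ge2$, the dual deletes a uniformly chosen box at rate $m(m+\theta-1)/2$.

4. **Update.** Observing $\pi$ replaces $w$ by a mixture of the laws $\mathrm{Coag}(\omega,\pi)$, with $\omega$ in the support of $w$. To draw $\mu\sim\mathrm{Coag}(\omega,\pi)$, choose a partial matching between the parts of $\omega$ and of $\pi$, and add matched parts. A matching has probability proportional to
$$\prod_{i=1}^{\ell(\mu)-1}(\theta+i\alpha)\prod_{i}(1-\alpha)_{(\mu_i-1)}.\tag{1}$$

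### 2.2 Pruning and target functionals

*Pruning to $K$ components* keeps the $K$ largest weights, or all of them if there are fewer, and renormalizes. Ties are broken arbitrarily.

Throughout, the target $F$ satisfies one of the following.

- **(F1)** $F(x)=\log(x_1/x_2)$ and $0\le\alpha<1$. Put $\sigma^2=1/x_1+1/x_2$.
- **(F2)** $F(x)=1-\sum_ix_i^2$, the heterozygosity, and $0\le\alpha<\sqrt2-1$. Put $\sigma^2=4\{\sum_ix_i^3-(\sum_ix_i^2)^2\}$.

Almost surely the coordinates of $x$ are positive and distinct, so $0<\sigma<\infty$. An integer vector is ranked and normalized before $F$ is applied.

### 2.3 An entropy curve

For $\beta\in[1,\infty)$ and $\rho>0$, let $q_{\beta,\rho}(a)\propto z^a/(a!)^\beta$, $a\ge0$, be the Conway–Maxwell–Poisson law, with $z$ chosen so that the mean is $\rho$. Let $q_{\infty,\rho}$ be the law with mean $\rho$ on $\{\lfloor\rho\rfloor,\lfloor\rho\rfloor+1\}$. Write $h_\beta(\rho)$ for the entropy of $q_{\beta,\rho}$.

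For $\alpha>0$, the limit $A=\lim_{y\downarrow0}y^\alpha\#\{i:x_i>y\}$ exists and is positive almost surely. Define
$$L=\{\alpha A(pn)^\alpha\}^{1/(1+\alpha)},\qquad \rho(u)=u^{-1-\alpha},\qquad s(\beta)=\int_0^\infty h_\beta(\rho(u))\,du .$$
The function $s$ is finite, positive, continuous and strictly decreasing on $[1,\infty]$ (Section C.1). Put $s_-=s(\infty)$, $s_+=s(1)$ and
$$T(\kappa)=\begin{cases}0,&\kappa\le s_-,\\ 1/\beta,&\kappa=s(\beta),\ 1<\beta<\infty,\\ 1,&\kappa\ge s_+.\end{cases}$$

For $\alpha=0$, put $L=\log^2n$ and $s_-=s_+=\theta/4$. Set $T=0$ below this value and $T=1$ above it.

## 3 Pruned inference in two-parameter Poisson–Dirichlet HMMs

### 3.1 Prediction

**Theorem 1 (Sharp pruning thresholds).** *Prune the law of $X(t_1)$ given $\pi^0$ to $K$ components, where $K$ may be random and $L^{-1}\log K\to\kappa\in[0,\infty]$ in probability. If $\alpha=0$, assume $\kappa\ne\theta/4$.*

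1. *The retained mass tends in probability to $0$ if $\kappa<s_+$, and to $1$ if $\kappa>s_+$.*

2. *Assume (F1) or (F2), and draw $X'$ from the pruned law. The conditional law of $\sqrt n\{F(X')-F(\pi^0)\}/\sigma$ converges weakly, in probability, to*
$$\mathcal N\Big(0,\ 1+\frac{1+T(\kappa)}2\,\tau\Big).$$

3. *Under the same assumption, the equal-tailed interval of nominal level $2\Phi(z)-1$ contains $F(X(t_1))$ with probability tending to*
$$2\Phi\left(z\sqrt{\frac{1+\{1+T(\kappa)\}\tau/2}{1+\tau}}\right)-1 .$$

The exact prediction corresponds to $\kappa=\infty$ and has variance $1+\tau$. For $\alpha>0$, the pruned intervals are therefore asymptotically calibrated if and only if $\kappa\ge s_+$. Raising the budget from one component to $e^{s_-L}$ components does not improve their limiting coverage at all.

The thresholds are on the same exponential scale as the full mixture.

**Proposition 1 (Size of the exact mixture).** *For $\alpha>0$, in probability,*
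$$L^{-1}\log|\mathcal L(\pi^0)|\to s_0:=p^{-\gamma}\,\Gamma(\gamma)\Gamma(1-\gamma)/\gamma .$$

A budget $K=\lceil|\mathcal L(\pi^0)|^\chi\rceil$ is thus calibrated exactly when $\chi\ge s_+/s_0$. It loses a full half of the diffusion variance exactly when $\chi\le s_-/s_0$. Since $s_->\int_1^\infty\rho\log(1/\rho)\,du=(1+\alpha)/\alpha^2$,
$$\frac{s_-}{s_0}>\frac{p^\gamma}{(1+\alpha)\Gamma(1+\gamma)\Gamma(1-\gamma)} .$$
The right side tends to $1$ as $\alpha\downarrow0$. It exceeds $0.85$ at $\alpha=0.1$, $\tau=1.25$.

### 3.2 Online estimation

Set $P_0=V_0=1$ and $f_0=F(\pi^0)$. For $k\ge1$ define
$$P_k=\frac{P_{k-1}+\tau/2}{1+P_{k-1}+\tau/2},\qquad f_k=(1-P_k)f_{k-1}+P_kF(\pi^k),\tag{2}$$
$$V_k=(1-P_k)^2(V_{k-1}+\tau)+P_k^2 .\tag{3}$$
Recursion (2) is the Kalman filter for a random walk with step variance $\tau/2$. The true step variance is $\tau$.

**Theorem 2 (Polynomial budgets halve the process noise).** *Assume (F1) or (F2). Start from $\mathrm{PD}^{\pi^0}$ and prune to $K\le n^{O(1)}$ components after every prediction step, and optionally after every update. Fix $k\le N$ and draw $X'$ from the resulting filter at $t_k$. Then the conditional law of $\sqrt n\{F(X')-f_k\}/\sigma$ converges weakly, in probability, to $\mathcal N(0,P_k)$, whereas*
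$$\sqrt n\{F(X(t_k))-f_k\}/\sigma\Rightarrow\mathcal N(0,V_k).$$
*For $k\ge1$ we have $V_k>P_k$, so the limiting coverage $2\Phi(z\sqrt{P_k/V_k})-1$ is below its nominal value.*

As $k\to\infty$, the ratio $V_k/P_k$ tends to $(3-2P)/(2-P)$, where $P\in(0,1)$ solves $P^2=(1-P)\tau/2$.

## 4 Consequences for implementation

The table evaluates the limiting coverage of nominal 95% intervals under a polynomial budget.

| | $\tau\downarrow0$ | $\tau=1.25$ | $\tau=10$ | $\tau\uparrow\infty$ |
|---|---|---|---|---|
| First prediction | 0.950 | 0.904 | 0.852 | 0.834 |
| Filter, $k\to\infty$ | 0.890 | 0.912 | 0.935 | 0.950 |

**Corollary 1 (Calibrated alternatives).** *Assume (F1) or (F2).*

1. *Pruning the first prediction to a fixed cumulative mass in $(0,1)$ retains $\exp\{(s_++o_P(1))L\}$ components. For $\alpha>0$ it gives asymptotically calibrated intervals for $F$.*

2. *Replacing the weights of the first prediction by the empirical law of $K$ independent draws from them gives asymptotically calibrated intervals for $F$ whenever $K\to\infty$.*

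3. *In Theorem 2, running the dual for time $2\tau/n$ at each step gives asymptotically calibrated intervals for $F$, even with $K=1$.*

The superpolynomial cost is therefore caused by selecting on weight. The advantage of random over deterministic selection has been observed in other mixture filters (Fearnhead and Clifford, 2003), and Kon Kam King et al. (2024) develop particle approximations on the dual space.

## 5 Concluding remarks

The two pruning rules used by DRS behave differently for large, closely spaced samples. For $\alpha>0$, a fixed mass preserves the calibration of the first prediction but costs a positive power of the full mixture. A fixed count, or any polynomial count, removes half of the process noise.

These results are asymptotic, and $L$ grows slowly when $\alpha$ is small. They concern exact weights, whereas the experiments of DRS use Monte Carlo weights and $n\le50$, so they do not contradict those experiments. We do not treat smoothing or the critical case $\alpha=0$, $\kappa=\theta/4$. The restriction in (F2) enters only in Lemma 3, and we do not know whether it is necessary.

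# Supplementary Material

## A Data regularity and Gaussian limits

Put $R=n^{\gamma/2}\log^3n$, so that $R^2=o(\sqrt n)$. The positive constants $C,c_0$ may change from line to line. For probability vectors define
$$d(u,u')=\sqrt n\,\sup_i\big|\sqrt{u_i}-\sqrt{u'_i}\big| ,$$
normalizing integer vectors first. Ranking both vectors does not increase $d$, and $\|u-u'\|_2\le2d(u,u')/\sqrt n$. As a symmetric function, $F$ has bounded first and second derivatives in an $\ell^2$-neighbourhood of $x$.

If $Y$ is binomial or hypergeometric, the Chernoff bound (Hoeffding, 1963) gives
$$\Pr\big(|\sqrt Y-\sqrt{\mathbb EY}|\ge t\big)\le2e^{-t^2}.\tag{A.1}$$

Suppose the dual starts at size $|\lambda|=cn+O(R\sqrt n)$, and let $1/b=1/c+\tau/2$. Its size $m$ at time $\tau/n$ satisfies
$$\Pr(|m-bn|>CR\sqrt n)\le e^{-c_0R^2}.\tag{A.2}$$
Indeed, the time taken to reach a size $m\asymp n$ is a sum of $O(n)$ independent exponentials with rates of order $n^2$. Its mean is $2/m-2/|\lambda|+O(n^{-2})$. Apply Bernstein's inequality with deviation $Rn^{-3/2}$.

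We use the following standard facts (Pitman and Yor, 1997). For $\alpha>0$, $\mathrm{PD}_{\alpha,\theta}$ is absolutely continuous with respect to $\mathrm{PD}_{\alpha,0}$. Under the latter, $x_i=(A/\Gamma_i)^{1/\alpha}$, where the $\Gamma_i$ are the points of a unit Poisson process. For $\alpha=0$, $-\log x_i\sim i/\theta$ almost surely.

**Lemma 1 (Data).** *With probability tending to one, for all $k\le N$:*

*(a) $S_{\pi^k}(j)\le(n/j)^\alpha\log^3n$ for all $j\ge1$, and $\ell(\pi^k)\le\log^{3/2}n$ if $\alpha=0$;*

*(b) $d(\pi^k,x)\le C\log n$.*

*If $\alpha>0$ and $\varepsilon>0$, then in probability, uniformly over $\varepsilon L\le j\le L/\varepsilon$ and $|m-pn|\le n^{3/4}$:*

*(c) $\sum_i\mathrm{Bin}(j;\pi_i^0,m/n)=(1+o(1))\rho(j/L)$.*

*Proof.* (a) We have $\mathbb E[S_{\pi^0}(j)\mid x]\le\sum_i\min(1,nx_i/j)\le C(x)(n/j)^\alpha\log n$. Apply Markov's inequality at dyadic $j$. Stationarity handles the other $k$.

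(b) For $k=0$, apply (A.1) with $t=\log n$ to the atoms with $x_i\ge1/n$. Any other atom is drawn at least $j$ times with probability at most $nx_i/j!$. Take $j=\lceil\log^2n\rceil$ and sum over $i$.

For $k\ge1$, generate $\pi^k$ from $\pi^{k-1}$ by running the dual to a partition $\omega$, and then extending $\omega$ by $n$ Chinese restaurant steps to $\mu$. Given its size, $\omega$ has the Ewens–Pitman law. By exchangeability, $\omega$ and $\pi^k$ are each uniform subsamples of $\mu$. Also $\omega$ is a uniform subsample of $\pi^{k-1}$, and $|\omega|\asymp n$ by (A.2). Apply (A.1) to these three subsamples.

(c) For integers $c$ and $j\asymp c^\gamma$, the Poisson functional $\sum_i\mathrm{Poi}(j;c\Gamma_i^{-1/\alpha})$ has mean $\alpha c^\alpha\Gamma(j-\alpha)/j!\asymp1$ and summands $O(j^{-1/2})$. A fixed relative deviation has probability at most $2e^{-c_0\sqrt j}$. By Borel–Cantelli, the functional is almost surely uniformly asymptotic to its mean. For real $c$, it lies between its values at the adjacent integers up to factors $1+O(j/c)$. Taking $c=mA^{1/\alpha}$ gives $\sum_i\mathrm{Poi}(j;mx_i)\sim\rho(j/L)$.

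Now condition on $x$ and replace the sample counts by independent Poisson variables with means $nx_i$. This costs a factor $O(\sqrt n)$ in probability bounds. The sum in (c) then has independent summands $O(j^{-1/2})$ and mean $\sum_i\mathrm{Poi}(j;mx_i)$. Bernstein's inequality and a union bound over $(j,m)$ complete the proof. ∎

**Lemma 2 (Two Gaussian limits).** *Let $u\to x$ in $\ell^2$ along a sequence of ranked probability vectors, and let $m\to\infty$. Suppose that either $u'=\lambda/m$ with $\lambda\sim\mathrm{Part}(m,u)$, or $u=\lambda/m$ and $u'\sim\mathrm{PD}^\lambda$. Then $\|u'-u\|_2=O_P(m^{-1/2})$ and $\sqrt m\{F(u')-F(u)\}\Rightarrow\mathcal N(0,\sigma^2)$.*

*Proof.* Before ranking, $\mathbb E\|u'-u\|_2^2=O(1/m)$ in both cases. In the second case this follows from the Dirichlet moments and $\mathbb E\|V\|_2^2=(1-\alpha)/(1+\theta+\ell\alpha)$. It therefore suffices to treat $\langle g,u'-u\rangle$, where $g=\nabla F(u)$. Note that $\sum|g_i|=O(1)$, that $g_i=0$ when $u_i=0$, and that $\sum u_ig_i^2-(\sum u_ig_i)^2\to\sigma^2$.

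The first case is now the central limit theorem for bounded variables. In the second, write $D_i=G_i/\sum_jG_j$ with independent gamma variables. Put $g_0=0$ and $\bar g=\sum g_i\mathbb ED_i=\langle g,u\rangle+O(1/m)$. Up to $O(1/m)$, the linear term equals $\sum(g_i-\bar g)G_i/\sum G_i$. The numerator is centred, has variance asymptotic to $m\sigma^2$, and has every cumulant $O(m)$. The denominator is $m(1+o_P(1))$. ∎

Apply Lemma 2 successively to the transition representation, in which $m_{\tau/n}\sim2n/\tau$, and to the observations. Given $x$, we obtain jointly over $k$, with independent limits,
$$\frac{\sqrt n}\sigma\{F(X(t_k))-F(X(t_{k-1}))\}\Rightarrow\mathcal N(0,\tau),\qquad \frac{\sqrt n}\sigma\{F(\pi^k)-F(X(t_k))\}\Rightarrow\mathcal N(0,1).\tag{A.3}$$

By passing to subsequences, we may assume that Lemma 1 and the hypotheses on $K$ hold almost surely for large $n$. We fix such a realization from now on. Constants may depend on it.

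When $\alpha=0$, any $\lambda$ with $|\lambda|\asymp n$, $\ell(\lambda)\le\log^{3/2}n$ and $d(\lambda,x)=O(R)$ satisfies
$$\sum_i\log\lambda_i\sim\tfrac\theta2\log^2n.\tag{A.4}$$
This is because $\lambda_i\asymp nx_i$ when $nx_i\ge\log^8n$, while the other parts contribute $O(\log^{3/2}n\log\log n)$.

## B Moves on partitions and the pruned filter

### B.1 Regular subsamples

Call a sequence of laws $v$ on partitions *$(c,f)$-concentrated* if two conditions hold. First, throughout the support,
$$|\lambda|\le Cn,\qquad S_\lambda(j)\le C(n/j)^\alpha\log^3n\quad(j\ge1).\tag{B.1}$$
Second, uniformly outside an exceptional set of mass at most $e^{-c_0R^2}$,
$$|\lambda|=cn+O(R\sqrt n),\qquad d(\lambda,x)=O(R),\qquad F(\lambda)=f+o(n^{-1/2}).\tag{B.2}$$
Here $c>0$ is fixed and $f$ may depend on $n$. The point mass at $\pi^0$ is $(1,F(\pi^0))$-concentrated.

Up to the value of $C$, (B.1) is preserved by deleting boxes and by coagulation. A partition satisfying it has $O(n^\gamma\log^3n)$ parts above $n^\gamma$, and hence $O(n^\gamma\log^3n)$ distinct part sizes. There are therefore at most $\exp(Cn^\gamma\log^4n)$ such partitions.

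Let $w$ be the prediction from a $(c,f)$-concentrated $v$, and let $1/b=1/c+\tau/2$. Given the parent $\lambda$ and the final size $m$, let $y_i$ be the number of surviving boxes in row $i$. The vector $y$ has probability $\prod_i\binom{\lambda_i}{y_i}/\binom{|\lambda|}m$. The weight $w(\omega)$ is the total probability of the pairs $(\lambda,y)$ for which $y$ ranks to $\omega$. Put
$$r=m/|\lambda|,\qquad\delta_i=y_i-r\lambda_i,\qquad J=\{i:\lambda_i\ge\sqrt n/\log^2n\}.$$
The law of $y$ is that of independent $\mathrm{Bin}(\lambda_i,r)$ variables conditioned on an event of probability at least $1/(|\lambda|+1)$.

Call $(\lambda,y)$ *regular* if (B.2) holds, $|m-bn|\le CR\sqrt n$, and
$$\max_i\big|\sqrt{y_i}-\sqrt{r\lambda_i}\big|\le R,\qquad\Big|\Big(\sum_{i\notin J}y_i\Big)^{1/2}-\Big(r\sum_{i\notin J}\lambda_i\Big)^{1/2}\Big|\le R,\qquad\sum_{i\in J}\frac{\delta_i^2}{\lambda_i}\le R^2 .$$
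Irregular pairs have total probability at most $e^{-c_0R^2}$. For the last condition, use $\mathbb E\exp(\delta_i^2/\lambda_i)\le\sqrt2$ for binomials, together with $|J|=o(R^2)$. The others follow from (A.1) and (A.2).

Call $\omega$ *visible* if $w(\omega)\ge\exp(-n^\gamma\log^5n)$. Invisible partitions have total weight $o(\max w)$, so they are negligible after any pruning. For visible $\omega$, regular pairs account for a fraction $1-o(1)$ of $w(\omega)$. In particular $|\omega|=bn+O(R\sqrt n)$ and $d(\omega,x)=O(R)$. All estimates below are uniform over visible partitions.

Taking logarithms in $\binom\lambda{y+1}/\binom\lambda y=(\lambda-y)/(y+1)$ shows that, for integers $s$ with $|\delta_i|+|s|=o(\lambda_i)$,
$$\log\frac{\binom{\lambda_i}{y_i+s}}{\binom{\lambda_i}{y_i}}=s\log\frac{1-r}r-\frac{s\delta_i+s^2/2}{r(1-r)\lambda_i}+O\left(\frac{|s|}{\lambda_i}\Big(1+\frac{\delta_i^2+s^2}{\lambda_i}\Big)\right).\tag{B.3}$$
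Our moves $y\mapsto y+s$ always preserve $m$, so the first terms cancel. The log-probability of the pair then changes by
$$O\Big(\sum_i|s_i|(|\delta_i|+|s_i|)/\lambda_i\Big).\tag{B.4}$$

### B.2 Translating the target

Define $Z(\omega)=\sqrt{2n/\tau}\,\{F(\omega)-f\}/\sigma$.

**Lemma 3 (Translation).** *Fix $t\in\mathbb R$. There are injective, partially defined maps $\Theta_U$, $U\in[0,1]$, with the following property. For each visible $\omega$, the image $\Theta_U\omega$ is defined for a set of $U$ of measure $1-o(1)$, and*
$$Z(\Theta_U\omega)=Z(\omega)+t+o(1),\qquad\log\frac{w(\Theta_U\omega)}{w(\omega)}\ge-tZ(\omega)-\frac{t^2}2-o(1+|Z(\omega)|).$$

*Proof.* Put $\xi=m\sqrt{\tau/(2n)}/\sigma$. For regular pairs,
$$r(1-r)|\lambda|=m^2(1/m-1/|\lambda|)\sim\xi^2\sigma^2 .$$
We construct a move $y\mapsto y+s$ that is injective on the regular pairs ranking to $\omega$ and sends all of them to pairs ranking to $\Theta_U\omega$. It will satisfy
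$$\sum_i\frac{s_i\delta_i}{\lambda_i}=t\xi r\{F(y)-F(\lambda)\}+o(1),\qquad\sum_i\frac{s_i^2}{\lambda_i}=\frac{t^2\xi^2\sigma^2}{|\lambda|}+o(1),\tag{B.5}$$
with total remainder $o(1)$ in (B.3). Summing over regular pairs then gives the bound on $w$.

*Case (F1).* Take $s_1=-s_2=\lfloor t\xi\rfloor$ and all other $s_i=0$, for every $U$. Since
$$F(y)-F(\lambda)=\frac{\delta_1}{r\lambda_1}-\frac{\delta_2}{r\lambda_2}+O(R^2/n),$$
(B.5) holds. The remainder in (B.3) is $O(R^2/\sqrt n)$. The move changes $F$ by $t\xi\sigma^2/m+o(n^{-1/2})$, which changes $Z$ by $t+o(1)$.

*Case (F2).* Let $\varphi=\sum x_i^2$ and $h(u)=-2u(u-\varphi)$. For $U\in[1/\log n,1-1/\log n]$ put
$$\psi(j)=j+\lfloor U+t\xi h(j/m)\rfloor .$$
The expression inside the floor has increments $O(n^{-1/2})$, so $\psi$ is nondecreasing. It fixes $y_i$ for $i\notin J$.

Define $\Theta_U\omega$ when the floor takes the same value at $j-1,j,j+1$ for every part size $j$ of $\omega$. As there are $o(\sqrt n)$ such sizes, this excludes a set of $U$ of measure $o(1)$. Apply $\psi$ to every part, and subtract the total increment $D$ from the largest part. Every part size $j$ is the only preimage of $\psi(j)$, and $m$ is preserved. The map is therefore injective both on partitions and on regular vectors.

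By (B.1), $|J|\le n^{\alpha/2+o(1)}$ and $\sum_{i\notin J}\lambda_i\le n^{(1+\alpha)/2+o(1)}$. Also $\sum_ih(y_i/m)=O(R/\sqrt n)$. Hence $|D|\le n^{\alpha/2+o(1)}$. Writing $\bar\lambda=\lambda/|\lambda|$, for $i\in J$ we get
$$s_i=t\xi h(\bar\lambda_i)+s_i',\qquad|s_i'|\le C(1+|\delta_i|/\sqrt n)+|D|\mathbf 1\{i=1\}.$$
The assumption $\alpha<\sqrt2-1$ is equivalent to $\gamma<(1-\alpha)/2$. It gives
$$\sum_{i\in J}(s_i')^2/\lambda_i\le n^{(\alpha-1)/2+o(1)}=o(R^{-2}).$$
By Cauchy–Schwarz, the $s_i'$ contribute $o(1)$ to both sums in (B.5). The second identity now follows from $\sum h(x_i)^2/x_i=\sigma^2$.

The first sum is $-2(t\xi/|\lambda|)\sum_{i\in J}(\bar\lambda_i-\varphi)\delta_i+o(1)$. We may extend it over all $i$, because
$$\sum_{i\notin J}\bar\lambda_i|\delta_i|=O(\sqrt n/\log^2n),\qquad\Big|\sum_{i\notin J}\delta_i\Big|\le n^{\gamma/2+(1+\alpha)/4+o(1)}=o(\sqrt n).$$
Since $\sum\delta_i=0$ and $-2\sum\bar\lambda_i\delta_i=m\{F(y)-F(\lambda)\}+O(R^2)$, the first identity follows.

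The remainder in (B.3) is $O(R^2\log^2n/\sqrt n)=o(1)$, because $|s_i|/\lambda_i=O(\log^2n/\sqrt n)$. Finally, $s/\xi\to(th(x_i))_i$ in $\ell^2$ and $-2\sum x_ih(x_i)=\sigma^2$. So $F$ again changes by $t\xi\sigma^2/m+o(n^{-1/2})$. ∎

**Lemma 4 (Small budgets).** *Suppose that $K\le n^{O(1)}$. Alternatively, suppose that $\alpha=0$, that $v$ is the point mass at $\pi^0$, and that $\limsup\log K/\log^2n<\theta/4$. Then the $K$ heaviest partitions are all visible and satisfy $Z=o(1)$ uniformly. Their total weight is $o(1)$.*

*Proof.* We first show that, for every visible $\omega$, there are $K'$ partitions of weight at least $(1-o(1))w(\omega)$, where $K'/K\to\infty$.

In the first case fix a large integer $j$. Add arbitrary integers in $[0,n^{1/4}]$ to parts $2,\dots,j$, and subtract their sum from part $1$. The leading parts are separated by distances of order $n$, so this gives at least $n^{(j-1)/4}$ partitions. The cost (B.4) is $O(Rn^{-1/4})=o(1)$.

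In the second case, add an integer in $[0,\sqrt{\omega_i}/\log^5n]$ to each part $\omega_i\ge\log^{20}n$ with $i\ge2$, again compensating in part $1$. Require the new values to differ from one another and from the unchanged parts. With ties resolved by index, the move is injective on vectors $y$. Its cost is $O(\ell(\omega)R/\log^5n)=o(1)$. Each part has at least $\sqrt{\omega_i}/(2\log^5n)$ choices, and each partition arises at most $\ell(\omega)!$ times. By (A.4), we obtain $\exp\{(\theta/4-o(1))\log^2n\}$ partitions.

Apply this to the heaviest partition. It shows that every retained partition is visible and that $\max w\le2/K'$. The retained weight is therefore $o(1)$.

Suppose a retained $\omega$ has $|Z(\omega)|\ge z_0>0$. Lemma 3 with $t=-z_0\,\mathrm{sign}\,Z(\omega)$ gives a partition of weight at least $e^{z_0^2/4}w(\omega)$. Perturbing that partition gives more than $K$ partitions strictly heavier than $\omega$, which is a contradiction. ∎

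### B.3 Coagulation

**Lemma 5 (Update).** *Let $w$ be $(b,f)$-concentrated with empty exceptional set, and let $\pi=\pi^k$. The updated weights are $\big(b+1,\{bf+F(\pi)\}/(b+1)\big)$-concentrated, and so is any pruning of them.*

*Proof.* Fix $\omega$ in the support, with $|\omega|=m$, and put $D=d(\omega,\pi)=O(R)$. A matching consists of blocks $(a,a')$, with $a$ boxes from $\omega$ and $a'$ from $\pi$. One of the two may be zero.

Suppose some block has $\sqrt{an/m}>\sqrt{a'}+D+3R$, and put $z=\sqrt{a'}+2R$. By the definition of $D$,
$$\#\{i:\sqrt{\pi_i}\ge z\}\ge\#\{i:\sqrt{\omega_in/m}\ge z+D\}.$$
Our block is counted on the right but not on the left. Some other block $(e,e')$ must therefore have $\sqrt{en/m}<z+D$ and $\sqrt{e'}\ge z$.

Exchange $a'$ and $e'$. Up to a polynomial factor in $n$, which also covers the disappearance of an empty block, the weight (1) is multiplied by
$$\frac{(a+e')!\,(e+a')!}{(a+a')!\,(e+e')!}\ge\exp\int_e^a\!\!\int_{a'}^{e'}\frac{du'\,du}{u+u'+1}\ge\exp(c_0R^2).$$
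The first inequality uses $(\log\Gamma)''(u)\ge1/u$. For the second, restrict the integral to
$$\sqrt{un/m}\in[z+D,z+D+R],\qquad\sqrt{u'}\in[z-R,z].$$
This region has area of order $z^2R^2$, and the integrand on it has order $z^{-2}$.

Each matching arises from $O(n^2)$ others by such an exchange. The same argument applies with the two partitions interchanged. Hence, except with probability $e^{-c_0R^2}$, the vectors of first and second block coordinates are within $d$-distance $D+3R$.

Their normalized sum is a convex combination of the two normalized vectors. So $d(\mu,x)=O(R)$, and Taylor's theorem gives
$$F(\mu)=\frac{mF(\omega)+nF(\pi)}{m+n}+O(R^2/n)=\frac{bf+F(\pi)}{b+1}+o(n^{-1/2}).$$
These bounds hold for every $\omega$ in the support, and hence for any mixture over $\omega$. Pruning multiplies the exceptional mass by at most $\exp(Cn^\gamma\log^4n)=e^{o(R^2)}$. ∎

*Proof of Theorem 2.* We show by induction that the filter weights at $t_k$ are $(1/P_k,f_k)$-concentrated. This holds for $k=0$. If it holds at $k-1$, Lemma 4 shows that the pruned prediction is $(b,f_{k-1})$-concentrated with empty exceptional set, where $1/b=P_{k-1}+\tau/2$. Lemma 5 then gives the claim at $k$, because $b+1=1/P_k$.

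Lemma 2 now gives the first limit, and (A.3) with (2) gives the second. Finally,
$$V_k-P_k=(1-P_k)^2(V_{k-1}-P_{k-1}+\tau/2)>0.\qquad∎$$

## C Proofs of the sharp thresholds

From now on $v$ is the point mass at $\pi=\pi^0$, so $b=p$ and $f=F(\pi)$. Sections C.1–C.3 assume $\alpha>0$.

### C.1 Counting partitions by weight

Define the cross-entropy and its integral by
$$\tilde h_\beta(\rho)=-\sum_aq_{\beta,\rho}(a)\log\mathrm{Poi}(a;\rho)=\rho-\rho\log\rho+\mathbb E_{q_{\beta,\rho}}\log a!,\qquad\tilde s(\beta)=\int_0^\infty\tilde h_\beta(\rho(u))\,du .$$
At fixed mean, $-\partial_\beta\tilde h_\beta$ is the residual variance of $\log a!$ after linear regression on $a$, which is positive. Also $\partial_\beta h_\beta=\beta\,\partial_\beta\tilde h_\beta$.

Among laws with mean $\rho$, $q_{\beta,\rho}$ maximizes entropy minus $\beta\,\mathbb E\log a!$. Strict convexity of $\log a!$ therefore gives $q_{\beta,\rho}\to q_{\infty,\rho}$ as $\beta\to\infty$, together with convergence of $h_\beta$ and $\tilde h_\beta$.

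We have $h_\beta\le\tilde h_\beta\le h_1$, and the first inequality is strict for $\beta>1$. The Poisson entropy $h_1(\rho(u))$ is integrable in $u$. Thus $s$ and $\tilde s$ are continuous and strictly decreasing on $[1,\infty]$, with $s(1)=\tilde s(1)$ and $s<\tilde s$ elsewhere.

Fix a small $\varepsilon>0$. Define the window $W=\{j:\varepsilon L<j\le L/\varepsilon\}$ and put $\rho_j=\rho(j/L)$. We write $o_\varepsilon(L)$ for a term that is negligible relative to $L$ when $n\to\infty$ and then $\varepsilon\to0$.

**Lemma 6 (Outside the window).** *The parts outside $W$ of a partition in $\mathcal L(\pi)$ can be chosen in at most $e^{o_\varepsilon(L)}$ ways.*

*Proof.* Sizes below $2\log^3n$ contribute $\exp(O(\log^4n))$ choices. For $j\ge\log^3n$, Lemma 1(b) gives $S_\pi(j)\le C(n/j)^\alpha$. The range $(2^iL,2^{i+1}L]$, $i\in\mathbb Z$, therefore contains at most $CL2^{-i\alpha}$ parts. Counting multisets, the logarithm of the number of choices in this range is at most $CL(1+|i|)\min(2^i,2^{-i\alpha})$. This bound is summable in $i$. ∎

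Call an index $i$ *stray* if $|\delta_i|>L^{-1/8}(L+\pi_i)$. For a binomial coordinate this has probability at most $2\exp(-8L^{3/4})$. Hence there are no strays with probability tending to one, and there are more than $\sqrt L$ with probability at most $\exp(-L^{5/4})$. We may therefore add "at most $\sqrt L$ strays" to the definition of a regular pair without affecting the statements about visible partitions.

A non-stray coordinate $y_i\in W$ has $\pi_i\asymp L$ and $\delta_i=O(L^{7/8})$. By Lemma 1(b), every visible $\omega$ then satisfies $S_\omega(uL)\sim Lu^{-\alpha}/\alpha$ for each fixed $u>0$. Consequently, for bounded piecewise continuous $g$,
$$\sum_{j\in W}g(j/L)\{a_j(\omega)-\rho_j\}=o(L).\tag{C.1}$$

Divide $W$ into intervals $B$, called cells, with $L^{1/16}\le|B|\le2L^{1/16}$. Write $a_B=\sum_{j\in B}a_j$.

**Lemma 7 (Upper bound).** *The visible partitions with given multiplicities $(a_j)_{j\in W}$ have total weight at most $e^{o(L)}\prod_{j\in W}\mathrm{Poi}(a_j;\rho_j)$.*

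*Proof.* Fix $m$ and pass to independent binomials $Y_i$, at the cost of a factor $n+1$. Let $Q_{iB}=\max_{j\in B}\Pr(Y_i=j)$.

If some value in $B$ is non-stray for $i$, then $\Pr(Y_i=j)$ is constant over $B$ up to a factor $1+O(L^{-1/16})$. Otherwise $Q_{iB}\le2\exp(-8L^{3/4})$. By Lemma 1(c), $Q_B:=\sum_iQ_{iB}\sim\rho_j$ uniformly for $j\in B$.

The probability of the given multiplicities is at most $\prod_Ba_B!/\prod_ja_j!$ times the coefficient of $\prod_Bz_B^{a_B}$ in
$$\prod_i\Big(\Pr(Y_i\notin W)+\sum_BQ_{iB}z_B\Big).$$
For nonnegative $z_B$, this product is at most $\exp\{\sum_BQ_Bz_B-\sum_i\Pr(Y_i\in W)\}$. Taking $z_B=a_B/Q_B$ bounds the probability by
$$\prod_B\frac{a_B!\,e^{a_B}}{a_B^{a_B}}\cdot\frac{\prod_BQ_B^{a_B}}{\prod_ja_j!}\,\exp\Big\{-\sum_{j\in W}\rho_j+o(L)\Big\}.$$
The first product is $e^{o(L)}$, since it has $O(L^{15/16})$ factors, each $O(\sqrt n)$. Since $\sum_Ba_B=O(L)$ by (C.1), the claim follows. ∎

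**Lemma 8 (Lower bound).** *For each $\beta\in[1,\infty)$, at least $e^{(s(\beta)-o(1))L}$ partitions have weight at least $e^{-(\tilde s(\beta)+o(1))L}$.*

*Proof.* With probability tending to one, $y$ is regular, has no strays, and has $(1+o(1))\sum_{j\in B}\rho_j$ coordinates in every cell $B$. The last property follows from Lemma 1(c) and a Chernoff bound. Classify such vectors by $m$, by their parts outside $W$, and by their cell counts $a_B$. By Lemma 6, some class has probability at least $e^{-o_\varepsilon(L)}$.

Choose any $(a_j)_{j\in W}$ with the cell counts of this class. Let $\omega$ have these multiplicities and the same parts outside $W$, except that the largest part is adjusted to preserve $m$.

Group the vectors in the class by the values of their coordinates outside $W$ and by the cell of each remaining coordinate. A group has at most $\prod_B|B|^{a_B}$ members. Take its likeliest member, reassign values within cells, and adjust $y_1$. This produces $\prod_Ba_B!/\prod_ja_j!$ vectors that rank to $\omega$, and different groups produce different vectors.

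In (B.4), each of the $O(L)$ reassigned coordinates costs $O(L^{-1/16})$. The first coordinate moves by $O(L^{17/16})$ and costs $o(L)$. Therefore
$$w(\omega)\ge e^{-o_\varepsilon(L)}\prod_B\frac{a_B!}{|B|^{a_B}\prod_{j\in B}a_j!}\ge e^{-o_\varepsilon(L)}\prod_B\prod_{j\in B}\mathrm{Poi}(a_j;a_B/|B|).$$

It remains to count suitable choices in each cell. Put $\rho=a_B/|B|$ and draw the $a_j$ independently from $q_{\beta,\rho}$. By the local limit theorem, their sum equals $a_B$ with probability at least $c_0|B|^{-1/2}$. The averages of $-\log q_{\beta,\rho}(a_j)$ and $-\log\mathrm{Poi}(a_j;\rho)$ concentrate exponentially. Hence at least $e^{|B|(h_\beta(\rho)-o(1))}$ vectors with the required sum have Poisson probability at least $e^{-|B|(\tilde h_\beta(\rho)+o(1))}$. Multiply over cells and let $\varepsilon\to0$. ∎

For finite $\beta$, the function $\beta\log\mathrm{Poi}(a;\rho)-\log q_{\beta,\rho}(a)$ is affine in $a$. Its value at $a=\rho$ is $h_\beta(\rho)-\beta\tilde h_\beta(\rho)$. Combining this with (C.1) and Lemmas 6 and 7 gives, for any set $\mathcal A$ of window multiplicities,
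$$\sum_{\omega\text{ visible},\ a(\omega)\in\mathcal A}w(\omega)^\beta\le e^{\{s(\beta)-\beta\tilde s(\beta)\}L+o_\varepsilon(L)}\,\Big(\bigotimes_{j\in W}q_{\beta,\rho_j}\Big)(\mathcal A).\tag{C.2}$$

### C.2 Ties in the retained partitions

Let $\beta=1/T(\kappa)\in[1,\infty]$. Write $E(\omega)=-\log w(\omega)$. Let $E_*$ be the largest value of $E$ among retained partitions, and let $M$ be the retained mass.

Fix an integer $a\ge1$ and a compact interval $I$ on which $a<\rho(u)<a+1/4$. Consider the pairs $(j,j+1)$ with $j$ even and $j/L\in I$. Call a pair *cold* if $(a_j,a_{j+1})=(a,a)$, and *hot* if $(a_j,a_{j+1})=(a+1,a-1)$. Put $\eta_a=\log(1+1/a)$.

**Lemma 9 (Pair counts).** *There is $c_a>0$ such that, for each fixed $C$, the partitions with $E\le E_*+C$ have the following properties.*

*(i) If $\beta<\infty$, then outside a set of weight $o(M)$ they have $(c_a+o(1))L$ cold pairs and $(c_ae^{-\beta\eta_a}+o(1))L$ hot pairs.*

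*(ii) If $\beta=\infty$, they all have at least $c_aL$ cold pairs and $o(L)$ hot pairs.*

*Proof.* When $\beta>1$, Lemma 8 applied at parameters increasing to $\beta$ gives
$$E_*\le(\tilde s(\beta)+o(1))L.\tag{C.3}$$

(i) For $q=q_{\beta,\rho}$ we have $q(a+1)q(a-1)/q(a)^2=e^{-\beta\eta_a}$. The stated counts are therefore the asymptotic means under the product law in (C.2), with $c_a=\frac12\int_Iq_{\beta,\rho(u)}(a)^2\,du$.

Let $\mathcal A$ be the event that either count deviates by a fixed multiple of $L$. By Hoeffding's inequality its product probability is at most $e^{-c_0L}$, where $c_0$ does not depend on $\varepsilon$. On $\{E\le E_*+C\}$ we have $w\le w^\beta e^{(\beta-1)(E_*+C)}$. For small $\varepsilon$, (C.2) and (C.3) thus bound the weight of the visible exceptions by $e^{\{s(\beta)-\tilde s(\beta)-c_0/2\}L}$. When $\beta=1$, (C.3) is not needed. On the other hand, Lemma 8 gives $M\ge e^{\{s(\beta)-\tilde s(\beta)-o(1)\}L}$.

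(ii) By (C.3), these partitions are visible. Convexity of $\log k!$ gives
$$-\log\mathrm{Poi}(k;\rho)\ge\tilde h_\infty(\rho)+(k-\rho)\log\frac{\lfloor\rho\rfloor+1}\rho .$$
When $a<\rho<a+1$ and $k\notin\{a,a+1\}$, the two sides differ by at least $\eta_{a+1}$. Sum over $W$, use Lemma 7, (C.1) and (C.3), and let $\varepsilon\to0$. This shows that $a_j\in\{a,a+1\}$ at all but $o(L)$ sites with $j/L\in I$. Hence there are $o(L)$ hot pairs. By (C.1), at most a fraction $1/4+o(1)$ of these sites have $a_j=a+1$. So at least a fraction $1/2-o(1)$ of the pairs are cold. ∎

*Heating* a cold pair moves one box from a part of size $j+1$ to the largest part. *Cooling* a hot pair is the inverse move. Both change $Z$ by $o(1)$. For a visible $\omega$, and all but $L^{3/4}$ of its eligible pairs, the resulting partition $\omega'$ satisfies
$$E(\omega')\le E(\omega)+\eta_a+o(1)\ \text{ (heating)},\qquad E(\omega')\le E(\omega)-\eta_a+o(1)\ \text{ (cooling)}.\tag{C.4}$$

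To prove this, condition on $y$ being regular and ranking to $\omega$. There are at most $\sqrt L$ strays. So, for all but $L^{3/4}$ pairs, the probability that a stray coordinate equals $j$ or $j+1$ is at most $L^{-1/4}$. By (B.4), moving one box between a non-stray coordinate and $y_1$ costs $o(1)$. For heating there are $a$ coordinates to choose from, and each resulting vector has at most $a+1$ preimages. For cooling these two numbers are interchanged.

### C.3 The law of the target across components

**Lemma 10.** *Under the pruned weights, $Z\Rightarrow\mathcal N(0,1/\beta)$.*

*Proof.* Define a measure on pairs $(z,\zeta)\in\mathbb R\times[-\infty,\infty)$ by
$$\Lambda_n=M^{-1}\sum_\omega w(\omega)\,\delta_{(Z(\omega),\,E(\omega)-E_*)},$$
and put $\Psi_n(u)=\Lambda_n(\zeta\le u)$. The retained set contains $\{E<E_*\}$ and is contained in $\{E\le E_*\}$. In particular, $\Psi_n(u)\le1$ for $u<0$.

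*Case $\beta=\infty$.* Each $\omega$ with $E\le E_*-2\eta_a$ has at least $(c_a-o(1))L$ heating moves satisfying (C.4). Their images are retained, and each image has $o(L)$ preimages by Lemma 9. Hence $\Psi_n(-2\eta_a)\to0$. Since $a$ is arbitrary, $\Psi_n(u)\to0$ for every $u<0$.

Apply Lemma 3 with $t=\pm z_0$ and average over $U$. The pruned mass of $\{|Z|\ge z_0\}$ is then at most $3\Psi_n(-z_0^2/4)+o(1)$, which tends to zero.

*Case $\beta<\infty$.* Let $G(z,\zeta)\ge0$ be bounded, uniformly continuous in $z$, nonincreasing in $\zeta$, and zero for large $\zeta$. Sum $w(\omega')G(Z(\omega'),E(\omega')-E_*)$ over heating moves $\omega\to\omega'$, counting once by source and once by image. Do the same for cooling. Lemma 9 and (C.4) give
$$e^{-\eta_a}\int G(z,\zeta+\eta_a+o(1))\,d\Lambda_n\le e^{-\beta\eta_a}\int G\,d\Lambda_n+o(1),\tag{C.5}$$
$$e^{(1-\beta)\eta_a}\int G(z,\zeta-\eta_a+o(1))\,d\Lambda_n\le\int G\,d\Lambda_n+o(1),\tag{C.6}$$
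provided that $\Psi_n(u)$ is bounded for each $u$.

To verify this proviso, carry out the cooling count with $G=\mathbf 1\{\zeta\le u\}$. Apart from an exceptional weight $o(M)$, all errors in that count are relative, so $\Psi_n(u+\eta_a/2)\le C\Psi_n(u)+o(1)$. Iterate from some $u<0$.

Lemma 3 with $t=\pm1$ gives, for $z_0\ge2$,
$$\Lambda_n(|z|\ge z_0,\ \zeta\le u)\le3e^{-z_0/2}\Psi_n(u)+o(1).$$
So the $\Lambda_n$ are bounded and tight on each set $\{\zeta\le u\}$. Let $\Lambda$ be a subsequential limit.

For continuous $G$, apply (C.5) to $G$ and (C.6) to $G(z,\zeta+\eta_a)$. In the limit they combine to give
$$\int G(z,\zeta+\eta_a)\,d\Lambda=e^{-(\beta-1)\eta_a}\int G\,d\Lambda .$$
This holds for every $a$, and $\eta_a\to0$. By monotonicity in $u$, there is a measure $Q$ such that
$$\Lambda(dz\times[-\infty,u])=e^{(\beta-1)u}Q(dz).\tag{C.7}$$
In particular $\Lambda(\zeta=0)=0$. Hence $Q$ is the limit law of $Z$ under the pruned weights, however ties are broken.

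Now fix $t$ and put $D(z)=tz+t^2/2$. For continuous $G$ with compact support in $z$, Lemma 3 and injectivity give
$$\int G\,d\Lambda\ge\int e^{-D(z)}G(z+t,\zeta+D(z))\,d\Lambda .$$
Let $G$ decrease to $g(z)\mathbf 1\{\zeta\le0\}$, with $g\ge0$, and use (C.7). We obtain
$$\int g\,dQ\ge\int g(z+t)\,e^{-\beta D(z)}\,Q(dz).\tag{C.8}$$
Thus $e^{\beta z^2/2}Q(dz)$ dominates each of its translates. It is therefore translation invariant, and $Q=\mathcal N(0,1/\beta)$. ∎

### C.4 Completion of the proofs

*Proof of Theorem 1.* We begin with part 1 for $\alpha>0$. If $\kappa<s(1)$, choose $\beta\in(1,\infty)$ with $s(\beta)>\kappa$. Hölder's inequality and (C.2) give
$$M\le K^{1-1/\beta}\Big(\sum_{\omega\text{ visible}}w(\omega)^\beta\Big)^{1/\beta}+o(1)\le e^{\{s(\beta)-\tilde s(\beta)+o(1)\}L}+o(1)\to0 .$$

If $\kappa>s(1)$, choose $\kappa'\in(s(1),\kappa)$. At most $e^{\kappa'L}$ window vectors have product Poisson probability at least $e^{-\kappa'L}$. By a Chernoff bound, the other vectors have total Poisson probability at most $e^{-c_0L}$. By Lemma 7 they carry weight $o(1)$. Lemma 6 then gives $e^{\kappa'L+o_\varepsilon(L)}\le K$ partitions of total weight $1-o(1)$.

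Next let $\alpha=0$. If $\kappa<\theta/4$, Lemma 4 gives $M\to0$ and $Z\to0$. If $\kappa>\theta/4$, note that each coordinate of a regular $y$ has $O(R^2\sqrt{\pi_i})$ possible values. By (A.4) there are at most $\exp\{(\theta/4+o(1))\log^2n\}$ regular vectors, so $M\to1$. Under the unpruned weights, Lemma 3 directly gives tightness of $Z$ and (C.8) with $\beta=1$. Hence $Z\Rightarrow\mathcal N(0,1)$.

Together with Lemma 10, this shows that $Z\Rightarrow\mathcal N(0,T(\kappa))$ in all cases. For $X'\sim\mathrm{PD}^\omega$ write
$$\frac{\sqrt n}\sigma\{F(X')-F(\pi)\}=\frac{\sqrt n}\sigma\{F(X')-F(\omega)\}+\sqrt{\tau/2}\,Z(\omega).$$
By Lemma 2, the conditional law of the first term tends to $\mathcal N(0,1+\tau/2)$, uniformly over visible $\omega$. This proves part 2. By (A.3), $\sqrt n\{F(X(t_1))-F(\pi)\}/\sigma\Rightarrow\mathcal N(0,1+\tau)$, which gives part 3. ∎

*Proof of Proposition 1.* Put $L_0=p^{-\gamma}L$, so that $S_\pi(uL_0)\sim L_0u^{-\alpha}/\alpha$. Define the window using $L_0$. By Lemma 6, it suffices to count multiplicities inside it. Let $H(\rho)=\rho\log(1+1/\rho)+\log(1+\rho)$.

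For the upper bound, note that $g(u)=\log(1+1/\rho(u))$ is increasing. Every $\omega\in\mathcal L(\pi)$ therefore satisfies
$$\sum_{j\in W}g(j/L_0)a_j(\omega)\le\sum_{i:\pi_i>\varepsilon L_0}g\big(\min(\pi_i/L_0,1/\varepsilon)\big)\le L_0\int_0^\infty g\rho\,du+o(L).$$
The number of such vectors is at most the exponential of the right side multiplied by $\prod_{j\in W}(1-e^{-g(j/L_0)})^{-1}$. This is at most $\exp\{L_0\int_0^\infty H(\rho(u))\,du+o(L)\}$.

For the lower bound, cut $W$ into intervals of length $\varepsilon'L_0$ and delete the parts of $\pi$ below $W$. Replace the parts in each interval by an arbitrary multiset of the same cardinality from the preceding interval. The results are distinct members of $\mathcal L(\pi)$. Stirling's formula gives the matching exponent as $\varepsilon'\to0$ and then $\varepsilon\to0$.

Finally,
$$\int_0^\infty H(\rho(u))\,du=\int_0^\infty\rho^{\gamma-1}\log(1+1/\rho)\,d\rho=\Gamma(\gamma)\Gamma(1-\gamma)/\gamma.\qquad∎$$

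*Proof of Corollary 1.* In part 1, Theorem 1(1) forces $L^{-1}\log K\to s_+$, and $T(s_+)=1$ when $\alpha>0$.

In part 2, the resampled mixture gives an unbiased estimate of the exact predictive probability of any event, with variance at most $1/K$.

For part 3, the induction proving Theorem 2 uses the data only through Lemma 1. It therefore applies with $2\tau$ in place of $\tau$ in (2), while (3) keeps its form. Then $V_k=P_k$ for all $k$. ∎
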